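# Minimax Rates of Convergence for Multivariate Wasserstein Deconvolution of Finite Mixtures with Known Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract -** A distribution with at most $m$ atoms in $[0,1]^d$ is to be recovered from $n$ observations with additive noise. The noise law is known, and its coordinates are independent and ordinary smooth of orders $\beta_1,\dots,\beta_d$. The loss is the Wasserstein distance $W_p$ for the maximum norm, and the atoms need not be separated. For fixed $m\ge2$ and $d$, and for bounded two-sided error densities with regular tails, we show that the minimax rate is $n^{-1/\max\{\gamma,2p\}}$ up to logarithmic factors. Here $\gamma$ is the maximum of $\sum_j\min\{2a_j,2\beta_j-1\}$ over nonnegative integers with $\prod_j(a_j+1)\le 2m$. For Laplace errors and $d\ge\log_2(2m)$, this gives $\gamma=2\log_2m+O(1)$, against $4m-2$ for Gaussian errors. Assuming only ordinary smoothness, uniformly over the coordinates, we also show that the minimax $W_1$-risk lies between $cn^{-C/D}$ and $C(\log(2d)/n)^{c/D}$, where $D=\min\{d,\log_2(2m)\}$ and the constants do not depend on $n$, $m$ or $d$.

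**Keywords:** deconvolution, finite mixtures, inversion inequalities, minimax rates, ordinary smooth distributions, Wasserstein distance.

## 1. Introduction

Consider the convolution model in $\mathbb R^d$,

$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which all the $X_i$ and $\varepsilon_i$ are independent and

- the signals $X_i$ have an *unknown* law $\mu$ in the class $\mathcal P_{m,d}$ of probability measures on $[0,1]^d$ with at most $m$ support points;
- the errors $\varepsilon_i$ have a common *known* law with independent coordinates.

Throughout, $n,m\ge2$. We impose no lower bound on the weights of $\mu$ or on the distances between its atoms.

Scricciolo [12] studies model (1) for signals with a density and ordinary smooth errors of orders $\beta_j$. For $\beta_j\ge 1/2$ she states the rate $n^{-1/\sum_j(2\beta_j+1)}$, in which every coordinate contributes to the exponent. Her Remark 3 notes that a structural restriction on the signal might change the lower bound. We determine how many of the coordinates contribute when the signal is finitely supported.

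The loss in [12] is the $L^1(\mathbb R^d)$-distance between distribution functions, proposed as an analogue of the Wasserstein distance. For $d\ge2$ it is infinite between distinct point masses. We therefore use the Wasserstein distance itself, and study the corresponding minimax risk:

$$W_p(\mu,\mu')^p:=\inf_\pi\int\|x-x'\|_\infty^p\,d\pi(x,x'),\qquad \mathcal R_p(n,m,d):=\inf_{\hat\mu}\sup_{\mu\in\mathcal P_{m,d}}\mathrm E_\mu W_p(\hat\mu,\mu).$$

Here $1\le p<\infty$, and $\pi$ ranges over the couplings of $\mu$ and $\mu'$. Let $\Gamma_N:=\{a\in\mathbb N_0^d:\prod_j(a_j+1)\le N\}$ be the hyperbolic cross, and put

$$\gamma=\gamma_m:=\max_{a\in\Gamma_{2m}}\sum_{j=1}^d\min\{2a_j,\,2\beta_j-1\},\qquad D:=\min\{d,\log_2(2m)\}. \tag{2}$$

We prove two results, under conditions listed in Section 1.1.

*The exact exponent.* Under (N1)-(N3), for fixed $m$, $d$ and $p$, the risk $\mathcal R_p$ has order $n^{-1/\max\{\gamma,2p\}}$ up to logarithmic factors. For Laplace errors and $d\ge\log_2(2m)$, the exponent compares with its Gaussian counterpart as follows.

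| $m$ | 2 | 3 | 4 | 6 | 8 | 12 | 100 |
|---|---|---|---|---|---|---|---|
| Laplace, $\gamma_m$ | 4 | 5 | 6 | 7 | 8 | 9 | 15 |
| Gaussian, $4m-2$ | 6 | 10 | 14 | 22 | 30 | 46 | 398 |

*The effective dimension.* Under (N1) alone,

$$c\,n^{-C/D}\le\mathcal R_1(n,m,d)\le C\Big(\frac{\log(2d)}n\Big)^{c/D},$$

with constants that do not depend on $n$, $m$ or $d$. In particular, any fixed accuracy is reached with a sample size polynomial in $m$ and logarithmic in $d$.

### 1.1. Assumptions on the Noise

Let $\varphi_j$ be the characteristic function of the $j$th error coordinate, and let $r_j:=1/\varphi_j$. Fix $R\ge1$ and $0<\beta_-\le\beta_+$. The following coordinatewise form of the ordinary smoothness conditions of [12] is always in force.

- **(N1)** For every $j$, the function $\varphi_j$ is continuously differentiable and, for some $\beta_j\in[\beta_-,\beta_+]$ and all $t\in\mathbb R$,
$$R^{-1}(1+|t|)^{-\beta_j}\le|\varphi_j(t)|\le R(1+|t|)^{-\beta_j},\qquad |r_j'(t)|\le R(1+|t|)^{\beta_j-1}.$$

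By Lemma 1 below, each error coordinate then has a density $f_j$. Two further conditions are used only for the exact exponent, and the last one only for its lower bound.

- **(N2)** For every $j$, we have $\beta_j\ge1$ and $f_j\le R$.
- **(N3)** For every $j$, we have $f_j\ge1/R$ on $[-3,3]$. On $\{|y|>1\}$, the density $f_j$ has $\lceil\beta_j\rceil$ continuous derivatives, each bounded in absolute value by $Rf_j$.

For a suitable $R$, all three conditions hold for the Laplace law, and more generally for $\varphi_j(t)=(1+t^2)^{-\beta_j/2}$ with $\beta_j>1$. Gamma laws satisfy (N1), and also (N2) when the shape is at least 1. Their lower bound is treated in Remark 4.

Wasserstein deconvolution with ordinary smooth errors is studied in [2] and [4] for $d=1$, and in [8] and [10] for general $d$. The multivariate inversion inequalities of [8] and [10] apply to arbitrary mixing measures, and their exponents deteriorate with $d$. Smooth signal densities, including product densities, are considered in [13].

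For finite mixtures of smooth, strongly identifiable families, Heinrich and Kahn [5] established the rate $n^{-1/(4m-2)}$. For Gaussian mixtures, see [15] and, in high dimension, [3]. Efficient algorithms for components whose joint characteristic function decays slowly are given in [6]. For product noise, however, the order of decay in a generic direction is $\sum_j\beta_j$, which grows with $d$.

The closest methods come from population recovery, in which a sparse distribution on $\{0,1\}^d$ is observed through random bit flips. Wigderson and Yehudayoff [14] showed that marginals of logarithmic order suffice there. Their bounds were improved by Lovett and Zhang [7] and by De, Saks and Tang [1]. We borrow from [7] the idea of suppressing distant atoms by means of an event in the observation space. The algebraic fact that the monomials in $\Gamma_N$ interpolate on every set of $N$ points is also known; see Sauer [11].

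Our main new tools are a box-inflation argument (Proposition 1), which handles atoms colliding at many different scales, and a thinning lemma for product test functions (Lemma 4).

### 1.2. Notations

The letters $c,C$, with or without subscripts, denote positive constants that depend only on $R,\beta_-,\beta_+$. Unsubscripted constants may change from line to line. The dependence of the constants hidden in $\lesssim$ is specified where that symbol is used.

For a finite signed or complex measure $\nu$, we write $\|\nu\|$ for its total variation norm, $\nu(\psi):=\int\psi\,d\nu$, and $\mathcal F\nu(\xi):=\int e^{i\langle\xi,x\rangle}d\nu(x)$. Let $f(y):=\prod_jf_j(y_j)$ and $f_\mu:=\mu*f$. The marginals of $\mu$ and $f_\mu$ on a set $J$ of coordinates are $\mu_J$ and $f_{\mu,J}$. The Hellinger distance is $\mathrm H(g,g'):=\|\sqrt g-\sqrt{g'}\|_2$. Distances and diameters refer to $\|\cdot\|_\infty$, so that $W_p\le1$ on $\mathcal P_{m,d}$.

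### 1.3. Organization of the Paper

Section 2 proves two inversion inequalities, constructs the estimators and bounds their risks. Section 3 gives the lower bounds. Section 4 lists the questions that remain open.

## 2. Upper Bound

We bound the Wasserstein distance between two mixing measures by a power of the distance between the corresponding mixtures. The first inequality has the sharp exponent. The second has constants that are uniform in $m$ and $d$.

### 2.1. Consequences of Ordinary Smoothness

Put $\alpha:=\min\{\beta_-,1\}/2$, $\kappa:=2\beta_++2$ and $\theta:=1/(4\kappa)$.

**Lemma 1.** *Under* (N1), *each error coordinate has a density $f_j$, and the following hold.*

(i) $\|f_j-f_j(\cdot-u)\|_1\le C|u|^\alpha$ *for all $u$.*

(ii) $\int\sqrt{f_j(y)f_j(y-u)}\,dy\le e^{-c_0u^2}$ *for $|u|\le1$.*

(iii) *For every $\omega\in\mathbb R$, there is a complex measure $\sigma_{j,\omega}$ such that $e^{i\omega y}f_j(y)=(f_j*\sigma_{j,\omega})(y)$ almost everywhere and $\|\sigma_{j,\omega}\|\le C_0(1+|\omega|)^\kappa$. We take $C_0\ge R$.*

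*Proof.* We drop the index $j$. Note that $|\varphi'(t)|=|r'(t)||\varphi(t)|^2\le R^3(1+|t|)^{-\beta-1}$. We use the Carlson-Beurling inequality: if $G,G'\in L^2(\mathbb R)$, then $G=\mathcal Fg$ for some $g$ with $\|g\|_1\le C(\|G\|_2\|G'\|_2)^{1/2}$.

(i) A smooth dyadic partition of unity splits $\varphi$ into pieces $\mathcal Fg_l$, $l\ge0$, supported where $1+|t|$ has order $2^l$. The inequality gives $\|g_l\|_1\le C2^{-l\beta}$ and $\|g_l'\|_1\le C2^{l(1-\beta)}$. Hence $f=\sum_lg_l$ is the density, and

$$\|f-f(\cdot-u)\|_1\le C\sum_l2^{-l\beta}\min\{1,2^l|u|\}\le C|u|^\alpha.$$

(ii) We have $v:=\|f-f(\cdot-u)\|_1\ge|\varphi(1)||1-e^{iu}|\ge c|u|$. By the Cauchy-Schwarz inequality, the integral in (ii) is at most $(1-v^2/4)^{1/2}$.

(iii) The required Fourier transform is $\varphi(t+\omega)r(t)=1+G(t)$, where $G(t):=\varphi(t+\omega)[r(t)-r(t+\omega)]$. For $|u|\le|\omega|$, the numbers $1+|t+u|$ and $1+|t|$ differ by a factor of at most $1+|\omega|$. Therefore

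$$|G(t)|+|G'(t)|\le C(1+|\omega|)^\kappa(1+|t|)^{-1},$$

and the Carlson-Beurling inequality applies. □

**Lemma 2.** *Let $\lambda$ be a signed measure on $[0,1]^d$ with $\|\lambda\|\le2$, and let $T\subset\{1,\dots,d\}$. Suppose that*

$$|\mathcal F\lambda(\xi)|\le\eta\prod_{j\in T}C_0(1+|\xi_j|)^\kappa\quad\text{for all }\xi\in\pi\mathbb Z^d\text{ supported on }T. \tag{3}$$

*If the functions $\psi_j:[0,1]\to[-1,1]$ are $L$-Lipschitz, with $L\ge1$, then*

$$\Big|\int\prod_{j\in T}\psi_j(x_j)\,d\lambda(x)\Big|\le2\eta^\theta(C_1L)^{|T|}.$$

*Proof.* Since also $|\mathcal F\lambda|\le2$, condition (3) gives $|\mathcal F\lambda(\xi)|\le2\eta^\theta\prod_{j\in T}C_0^\theta(1+|\xi_j|)^{1/4}$. Let $(w_k)$ be the Fourier coefficients of the even 2-periodic extension of $\psi_j$. Parseval's identity gives $\sum_k|w_k|^2(1+\pi|k|)^2\le CL^2$. By the Cauchy-Schwarz inequality, $\sum_k|w_k|(1+\pi|k|)^{1/4}\le CL$. Now expand the product and integrate term by term. □

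### 2.2. An Inversion Inequality with the Sharp Exponent

In this subsection, $N:=2m$, and the constants in $\lesssim$ depend only on $N,d,p,R,\beta_+$. We start with a stable form of interpolation on the hyperbolic cross.

**Lemma 3.** *For every signed measure $\lambda$ supported on at most $N$ points of $[-1,1]^d$ and every smooth function $\psi$,*

$$|\lambda(\psi)|\lesssim\|\psi\|_{C^{dN}([-1,1]^d)}\max_{a\in\Gamma_N}|\lambda(x^a)|.$$

*Proof.* The support of $\lambda$ lies in a product grid with at most $N$ nodes on each axis. The tensor Newton interpolant of $\psi$ on this grid has degree less than $N$ in each variable. Its divided differences are bounded by the derivatives of $\psi$, however close the nodes are. Thus

$$|\lambda(\psi)|\lesssim\|\psi\|_{C^{dN}}[\lambda],\qquad[\lambda]:=\max_{a\in\{0,\dots,N-1\}^d}|\lambda(x^a)|. \tag{4}$$

It remains to prove that $[\lambda]\lesssim\max_{a\in\Gamma_N}|\lambda(x^a)|$. If this fails, there is a sequence $(\lambda_k)$ of such measures with $[\lambda_k]=1$ whose moments in $\Gamma_N$ tend to zero. By (4), each moment is bounded in $k$. Along a subsequence, $\lambda_k(x^a)\to u_a$ for every $a\in\mathbb N_0^d$.

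The array $u$ is nonzero and vanishes on $\Gamma_N$. Every finite submatrix of $(u_{v+v'})_{v,v'}$ has rank at most $N$, being a limit of matrices of rank at most $N$.

Let $a$ be the lexicographically least index with $u_a\ne0$. Consider the matrix $(u_{v+(a-v')})$, where $0\le v,v'\le a$ coordinatewise. Its diagonal entries equal $u_a$, and its entries vanish when $v$ precedes $v'$ lexicographically. It is therefore invertible, so $\prod_j(a_j+1)\le N$. Hence $a\in\Gamma_N$, a contradiction. □

**Proposition 1.** *Under* (N1) *and* (N2), *for all $\mu,\mu'\in\mathcal P_{m,d}$,*

$$W_p(\mu,\mu')^{\max\{\gamma,2p\}}\lesssim\|f_\mu-f_{\mu'}\|_2^2\lesssim\mathrm H^2(f_\mu,f_{\mu'}).$$

*Proof.* The second inequality holds because the densities are bounded by $R^d$. For the first, put $\nu:=\mu-\mu'$ and $\eta:=\|\nu*f\|_2$. Let $Z$ be the union of the two supports, so that $|Z|\le N$. Write $b_j:=\beta_j-1/2$ and

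$$g:=\gamma/2=\max_{a\in\Gamma_N}\sum_j\min\{a_j,b_j\}.$$

The main step is the following claim. If $0<h\le1$, and $A\subset Z$ has diameter at most $Nh$ and is at distance more than $h$ from $Z\setminus A$, then

$$|\nu(A)|\lesssim h^{-g}\eta. \tag{5}$$

*Isolated boxes*

Translate so that $0\in A$. For $\delta\in(0,\infty)^d$, put

$$B(\delta):=\prod_j[-\delta_j,\delta_j],\qquad M(\delta):=\max_{a\in\Gamma_N}\Big|\int_{B(\delta)}(x/\delta)^a\,d\nu(x)\Big|,$$

where the division is coordinatewise. Call $\delta$ *isolated* if $B(2\delta)\setminus B(\delta)$ contains no point of $Z$. For every $\delta$, at least one of $\delta,2\delta,\dots,2^N\delta$ is isolated.

Fix a smooth function $\chi$ that equals 1 on $[-1,1]^d$ and is supported in $(-2,2)^d$. Let $\psi_a(x):=\chi(x)x^a$. If $\delta$ is isolated, the integrals defining $M(\delta)$ equal $\int\psi_a(x/\delta)\,d\nu$. This has two consequences.

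First, if $\delta$ is isolated and $0\le i\le N+2$, then Lemma 3, applied to the rescaled restriction of $\nu$ to $B(2^i\delta)$, gives

$$M(\delta)\lesssim M(2^i\delta). \tag{6}$$

Second, suppose that $\delta$ is isolated and $\max_j\delta_j\le N2^{N+2}$. Fourier inversion, the Cauchy-Schwarz inequality and (N1) give

$$M(\delta)\lesssim\eta\max_{a\in\Gamma_N}\Big(\int|\mathcal F\psi_a(u)|^2\prod_j\delta_j\big(1+|u_j|/\delta_j\big)^{2\beta_j}du\Big)^{1/2}\lesssim\eta\prod_j\delta_j^{-b_j}. \tag{7}$$

*Inflating the box*

For isolated $\delta$ and $s\ge\max_j\delta_j$, define

$$\Phi(\delta,s):=s^g\,M(\delta)\prod_j(\delta_j/s)^{b_j}.$$

Start from an isolated $\delta=(s,\dots,s)$ with $Nh\le s\le2^NNh$. The function $1-\prod_{z\in A}[1-\chi(2(x-z)/h)]$ agrees on $Z$ with the indicator of $A$. After rescaling by $s$, its $C^{dN}$-norm is bounded in terms of $N$ and $d$. By Lemma 3, the initial pair therefore satisfies $h^g|\nu(A)|\lesssim\Phi(\delta,s)$.

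We stop as soon as $s\ge1$. While $s<1$, choose $a\in\Gamma_N$ attaining $M(\delta)$. For $\ell\ge1$, set

$$\delta_j^{(\ell)}:=\begin{cases}\ell\delta_j,&a_j<b_j,\\ \delta_j,&a_j\ge b_j.\end{cases}$$

Take the largest $\ell\in\{1,2,4,\dots\}$ such that $\ell s<2$ and $B(2\delta^{(\ell)})\cap Z=B(\delta)\cap Z$. The value $\ell=1$ qualifies. Then $\delta^{(\ell)}$ is isolated, and its box contains the same points of $Z$ as before. Testing with the same $a$ gives

$$\Phi(\delta^{(\ell)},\ell s)\ge\ell^{\,g-\sum_j\min\{a_j,b_j\}}\,\Phi(\delta,s)\ge\Phi(\delta,s).$$

If $\ell s\ge1$, we stop at this pair. Otherwise, the maximality of $\ell$ shows that $B(4\delta^{(\ell)})$ contains a new point of $Z$. Choose $2\le i\le N+2$ such that $2^i\delta^{(\ell)}$ is isolated, and continue from the pair $(2^i\delta^{(\ell)},2^i\ell s)$. By (6), this replacement decreases $\Phi$ by at most a constant factor.

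Each replacement adds a point of $Z$ to the box, so there are at most $N$ of them. The final pair has $1\le s\le N2^{N+2}$. Since $g\le\sum_jb_j$, inequality (7) bounds the final value of $\Phi$ by a multiple of $\eta$. This proves (5).

*From clusters to transport*

Let $\Pi_l$ be the partition of $Z$ into the components of the graph that joins points at distance at most $2^{-l}$. These partitions are nested, $\Pi_0=\{Z\}$, and (5) applies to the blocks of $\Pi_l$ with $h=2^{-l}$.

Fix an integer $L\ge0$. Couple as much mass as possible within the blocks of $\Pi_L$, then as much of the remainder as possible within the blocks of $\Pi_{L-1}$, and so on. After stage $l$, the uncoupled mass in a block $A\in\Pi_l$ is $|\nu(A)|$, and it belongs to only one of the two measures. If $\Pi_{l-1}=\Pi_l$, nothing moves at the next stage. The partition changes fewer than $N$ times, so

$$W_p^p\lesssim2^{-Lp}+\eta\max_{0\le l\le L}2^{-l(p-g)}.$$

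If $p\ge g$, letting $L\to\infty$ gives $W_p^p\lesssim\eta$. If $p<g$ and $0<\eta<1$, taking $2^{-L}$ of order $\eta^{1/g}$ gives $W_p^g\lesssim\eta$. The cases $\eta=0$ and $\eta\ge1$ are immediate. □

### 2.3. An Inversion Inequality with Uniform Constants

The proof above gives no useful control of the constants as $m$ grows. For that purpose we use the next lemma, which replaces a long product of test functions by a product of logarithmic length.

**Lemma 4.** *Let $N\ge2$, $t:=\lceil128\log N\rceil$ and $K\ge2$. Let $\lambda$ be a signed measure on a set $Z$ of at most $N$ points, and let $G_1,\dots,G_d:Z\to[0,1]$. Suppose that, for each $x\in Z$, at most $Kt$ indices $j$ have $G_j(x)\ne1$. Then there are a set $T$ with $|T|\le t$ and integers $1\le k_j\le K^7$, $j\in T$, such that*

$$\Big|\lambda\Big(\prod_{j=1}^dG_j\Big)\Big|\le K^{2t}\,\Big|\lambda\Big(\prod_{j\in T}(G_j^{k_j}-1)\Big)\Big|.$$

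*Proof.* For $k\in\mathbb N_0^d$, write $G^k:=\prod_jG_j^{k_j}$, with $0^0=1$. Call $j$ *active at $x$* if $k_j>0$ and $G_j(x)\ne1$. The *load* of $k$ is the largest number of indices active at a point of $Z$.

Suppose that $k$ has load $\ell>t$. Draw independent, uniformly distributed subsets $A_0,\dots,A_N$ of $\{1,\dots,d\}$, and put

$$k^{i,i'}_j:=k_j\big(1_{\{j\in A_i\}}+1_{\{j\notin A_{i'}\}}\big).$$

For $i\ne i'$, the factors in parentheses vanish independently over $j$, each with probability $1/4$. By Hoeffding's inequality, the probability that $k^{i,i'}$ has more than $7\ell/8$ active indices at a given point is at most $e^{-\ell/32}<N^{-4}$. There are at most $N^2(N+1)\le N^4$ triples $(x,i,i')$ with $i\neq i'$. We can therefore fix the sets so that every $k^{i,i'}$ with $i\ne i'$ has load at most $7\ell/8$.

The $(N+1)\times(N+1)$ matrix with entries

$$\lambda\big(G^{k^{i,i'}}\big)=\sum_{x\in Z}\lambda(\{x\})\prod_{j\in A_i}G_j(x)^{k_j}\prod_{j\notin A_{i'}}G_j(x)^{k_j}$$

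has rank at most $N$, so it is not strictly diagonally dominant. All its diagonal entries equal $\lambda(G^k)$. Hence some off-diagonal entry has absolute value at least $|\lambda(G^k)|/N$. At the cost of a factor $N$, we have multiplied the load by at most $7/8$ and at most doubled the exponents.

Start from $k=(1,\dots,1)$ and repeat this step. After at most $q:=\lceil\log K/\log(8/7)\rceil$ steps, the load is at most $t$ and $\max_jk_j\le2^q\le K^7$. Now expand

$$G^k=\sum_{T\subset\{j:\,k_j>0\}}\ \prod_{j\in T}(G_j^{k_j}-1).$$

A term vanishes on $Z$ unless all the indices in $T$ are active at a common point. At most $N2^t$ terms remain, and each has $|T|\le t$. Choose the one with the largest absolute integral. The total loss is at most $N^{q+1}2^t\le K^{2t}$, because $q+1\le11\log K$ and $\log N\le t/128$. □

**Proposition 2.** *Under* (N1), *for all $m$, $d$ and $\mu,\mu'\in\mathcal P_{m,d}$,*

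$$W_1(\mu,\mu')\le C\,\|f_\mu-f_{\mu'}\|_1^{\,c/\log(2m)}.$$

*Proof.* Let $\nu$, $Z$ and $N=2m$ be as in Proposition 1, and let $t$ be as in Lemma 4. Put $\eta:=\|\nu*f\|_1$. For $0<h\le1/2$, set

$$K:=C_2h^{-4},\qquad C_2:=\max\{1,\,C_1,\,100/c_0^2\}.$$

We show that

$$\eta^\theta\le K^{-13t}\quad\Longrightarrow\quad W_1(\mu,\mu')\le8h. \tag{8}$$

For $\eta>0$, the proposition follows by taking $h=C_2^{1/4}\eta^{\theta/(52t)}$, or by using $W_1\le1$ if this value exceeds $1/2$. For $\eta=0$, let $h\to0$. Assume from now on the hypothesis of (8).

*Localization*

Partition $\mathbb R^d$ into Borel sets $E_z$, $z\in Z$, such that $f(y-z)=\max_{x\in Z}f(y-x)$ on $E_z$. Define

$$e_z(x):=\int_{E_z}f(y-x)\,dy,\qquad\nu_z:=e_z\nu.$$

Then $\sum_z\nu_z=\nu$ and $\sum_z\|\nu_z\|\le2$. For $x\in Z$, Lemma 1(ii) gives

$$e_z(x)\le\int\sqrt{f(y-x)f(y-z)}\,dy\le e^{-c_0\|x-z\|_2^2}.$$

Let $Z_z$ consist of the points $x\in Z$ for which $|x_j-z_j|>h$ in at most $Kt/2$ coordinates. Let $\lambda_z$ be the restriction of $\nu_z$ to $Z_z$. Since $c_0h^2K/2\ge5\sqrt K\ge5\log K$,

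$$\|\nu_z-\lambda_z\|\le2e^{-c_0h^2Kt/2}\le2K^{-5t}. \tag{9}$$

Moreover, $\nu_z$ satisfies (3) for every $T$. To see this, let $\xi$ be supported on $T$. Let $\sigma$ be the product of the measures $\sigma_{j,-\xi_j}$ for $j\in T$ and of unit masses at zero for $j\notin T$. Then

$$\mathcal F\nu_z(\xi)=\int_{E_z}e^{i\langle\xi,y\rangle}(\nu*f*\sigma)(y)\,dy,$$

and the modulus of this integral is at most $\eta\|\sigma\|$.

*Thinning*

Fix $z$, and let $S(u):=\operatorname{sign}(u)(|u|-h)_+$. For $x'\in Z_z$, define

$$G_j^{x'}(x):=\Big(1-\frac{|S(x_j-z_j)-S(x_j'-z_j)|}h\Big)_+.$$

This is a $(1/h)$-Lipschitz function of $x_j$ alone, with values in $[0,1]$. At each $x\in Z_z$, it differs from 1 for at most $Kt$ indices $j$. Thus Lemma 4 applies to $\lambda_z$.

The factors $(G_j^{x'})^{k_j}-1$ produced by that lemma are bounded by 1 and are $(K^7/h)$-Lipschitz. Also, $C_1K^7/h\le K^8$. By (9), and by Lemma 2 applied to $\nu_z$,

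$$\Big|\lambda_z\Big(\prod_jG_j^{x'}\Big)\Big|\le K^{2t}\big(2K^{-5t}+2\eta^\theta K^{8t}\big)\le4K^{-3t}. \tag{10}$$

*Binning*

Take a uniformly shifted cubic grid of side $h$, as in the random binning of [9]. Divide $Z_z$ into classes $A$ according to the cell that contains $(S(x_j-z_j))_{j\le d}$. Each class has diameter at most $3h$. Two points $x,x'$ fall in the same class with probability $\prod_jG_j^{x'}(x)$. By (10),

$$\mathrm E\sum_A\lambda_z(A)^2=\sum_{x'\in Z_z}\lambda_z(\{x'\})\,\lambda_z\Big(\prod_jG_j^{x'}\Big)\le8K^{-3t}.$$

For some shift, therefore, $\sum_A|\lambda_z(A)|\le(8NK^{-3t})^{1/2}$.

Let $u$ be 1-Lipschitz on $[0,1]^d$ with $u(0)=0$, so that $|u|\le1$. Replacing $u$ on each class by one of its values there gives

$$|\nu_z(u)|\le3h\|\nu_z\|+2K^{-5t}+(8NK^{-3t})^{1/2}.$$

Summing over $z$ and using Kantorovich-Rubinstein duality, we obtain

$$W_1(\mu,\mu')\le6h+2NK^{-5t}+(2NK^{-t})^{3/2}.$$

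Finally, $K\ge16$ and $2N\le e^{t/64}$, so $2NK^{-t}\le K^{-t/2}\le h$. This proves (8). □

**Remark 1.** The gain from Lemma 4 can also be seen in the binary model. Let $\nu$ be a signed measure on at most $N$ points of $\{0,1\}^d$ with $\|\nu\|=1$. Let the channel $Q$ flip each bit with probability $(1-\rho)/2$, where $0<\rho\le1/2$. Define $e_z$ and $\lambda_z$ as above, with $K=400\rho^{-4}$ and with $Z_z$ cut out by the Hamming ball of radius $Kt/2$ around $z$.

Each differing bit contributes affinity at most $e^{-\rho^2/2}$, so $e_z\le K^{-5t}$ on $Z\setminus Z_z$. Some $x'$ and $z$ therefore satisfy $|\lambda_z(\{x'\})|\ge N^{-2}$. The inverse of the one-bit channel has norm $1/\rho$, so multiplying $\nu$ by a one-bit indicator increases $\|Q\nu\|$ by at most that factor. Lemma 4 with $G_j=1_{\{x_j=x'_j\}}$ gives

$$N^{-2}\le K^{2t}\big(K^{-5t}+\rho^{-t}\|Q\nu\|\big),\qquad\text{hence}\qquad\|Q\nu\|\ge\rho^{O(\log N)}.$$

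The bound in [7] has an additional factor $N^{-O(\log\log N)}$. In [1], the exponent of $N$ is polynomial in $1/\rho$.

### 2.4. The Estimator

Let $q:=\lceil(nmd)^{2/\alpha}\rceil$. Let $\mathcal G\subset\mathcal P_{m,d}$ be the finite set of measures whose weights and atom coordinates are multiples of $1/q$. For each set $J$ of $k:=\min\{d,m^2\}$ coordinates, let $\tilde f_J$ maximize the likelihood of the $J$-coordinates of the sample over $\{f_{\mu',J}:\mu'\in\mathcal G\}$. Define

$$\hat\mu_n\in\operatorname*{arg\,min}_{\mu'\in\mathcal G}\ \max_{|J|=k}\mathrm H(f_{\mu',J},\tilde f_J), \tag{11}$$

breaking ties in a fixed order.

**Lemma 5.** *For every $\mu\in\mathcal P_{m,d}$, there is $\mu^\circ\in\mathcal G$ such that $W_p(\mu,\mu^\circ)\le2n^{-1/p}$ and $\|f_\mu-f_{\mu^\circ}\|_1\le Cn^{-2}$. Moreover, with probability at least $1-C/n$ under $\mu$,*

$$\max_{|J|=k}\mathrm H^2(f_{\hat\mu_n,J},f_{\mu^\circ,J})\le Cm^3\log(nmd)/n.$$

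*Proof.* Round the atoms and the weights of $\mu$ to obtain $\mu^\circ$. Then $W_p(\mu,\mu^\circ)\le q^{-1}+(m/q)^{1/p}$. By Lemma 1(i), $\|f_\mu-f_{\mu^\circ}\|_1\le2m/q+Cdq^{-\alpha}\le Cn^{-2}$. The two laws of the sample thus differ by at most $C/n$ in total variation, and we may work under $\mu^\circ$.

By Markov's inequality for the square root of the likelihood ratio, a given $f_{\mu',J}$ has likelihood at least that of $f_{\mu^\circ,J}$ with probability at most $\exp\{-n\mathrm H^2(f_{\mu',J},f_{\mu^\circ,J})/2\}$. There are at most $V:=d^k(q+1)^{m(k+1)}$ distinct pairs $(J,\mu'_J)$. Hence, with probability at least $1-1/n$,

$$\max_{|J|=k}\mathrm H^2(\tilde f_J,f_{\mu^\circ,J})\le2\log(nV)/n.$$

The claim follows from (11) and the triangle inequality. □

### 2.5. Rates of Convergence

**Theorem 1.** *Consider model* (1).

(a) *Under* (N1) *and* (N2),
$$\sup_{\mu\in\mathcal P_{m,d}}\mathrm E_\mu W_p(\hat\mu_n,\mu)\lesssim\Big(\frac{\log(nd)}n\Big)^{1/\max\{\gamma,2p\}},$$
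*with a constant that depends only on $m,p,R,\beta_-,\beta_+$, and in particular not on $d$.*

(b) *Under* (N1), *for all $n,m\ge2$ and $d\ge1$,*
$$\mathcal R_1(n,m,d)\le C\Big(\frac{\log(2d)}n\Big)^{c/D}.$$

*Proof.* For each pair consisting of an atom of $\hat\mu_n$ and an atom of $\mu^\circ$, choose a coordinate at which their distance is attained. Some set $J$ with $|J|=k$ contains all these coordinates. Every coupling of the two $J$-marginals lifts to a coupling of the full measures with the same cost. Therefore

$$W_p(\hat\mu_n,\mu^\circ)=W_p(\hat\mu_{n,J},\mu^\circ_J). \tag{12}$$

*Proof of* (a)

Apply Proposition 1 in dimension $k\le m^2$. The exponent (2) computed from the coordinates in $J$ is at most $\gamma$, and $W_p\le1$. The result now follows from (12) and Lemma 5. The exceptional event contributes at most $C/n$ to the risk.

*Proof of* (b) *when $d\ge\log_2(2m)$*

We may assume that $\log(2d)\le n$. The $L^1$-distance is at most twice the Hellinger distance. Hence (12), Proposition 2 and Lemma 5 give

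$$\mathrm E_\mu W_1(\hat\mu_n,\mu)\le C\Big(\frac{m^3\log(nmd)}n\Big)^{c/\log(2m)}+\frac Cn.$$

The fraction in parentheses is at most $Cm^4(\log(2d)/n)^{1/2}$. Since $m^{1/\log(2m)}\le e$, the bound follows.

*Proof of* (b) *when $d<\log_2(2m)$*

Here we use a minimum distance estimator. Let $\varphi_n$ be the empirical characteristic function of the sample, and let $\check\mu_n$ minimize

$$\sum_{\xi\in\pi\mathbb Z^d}|\varphi_n(\xi)-\mathcal Ff_{\mu'}(\xi)|\prod_j(1+|\xi_j|)^{-2}$$

over $\mu'\in\mathcal G$. At $\mu'=\mu$ and at $\mu'=\mu^\circ$, this sum has expectation at most $C^dn^{-1/2}$. Put $\nu:=\check\mu_n-\mu$. By the triangle inequality,

$$\eta:=\sum_{\xi\in\pi\mathbb Z^d}|\mathcal F(\nu*f)(\xi)|\prod_j(1+|\xi_j|)^{-2}$$

satisfies $\mathrm E\eta\le C^dn^{-1/2}$. By (N1), the measure $\nu$ satisfies (3) with $T=\{1,\dots,d\}$.

For an integer $L\ge1$, piecewise multilinear interpolation on the grid of mesh $1/L$ approximates any 1-Lipschitz function within $1/L$. The interpolant is a combination of $(L+1)^d$ products of $L$-Lipschitz hat functions. Its coefficients are bounded by 1 if the function vanishes at the origin. Lemma 2 and Jensen's inequality yield

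$$\mathrm E_\mu W_1(\check\mu_n,\mu)\le2/L+(C_3L^2)^dn^{-\theta/2}.$$

Take $L=\lfloor C_3^{-1/3}n^{\theta/(6d)}\rfloor$. If $L\ge1$, the right side is at most $3/L$. If $L=0$, use $W_1\le1$. In both cases the risk is at most $Cn^{-c/d}$. □

**Remark 2.** The exponent (2) is explicit in several cases.

- If some $\beta_j\ge2m-1/2$, then $\gamma=4m-2$, because $\sum_ja_j\le\prod_j(a_j+1)-1$. This is the exponent of [5].
- If $2m\ge\prod_j\lceil\beta_j+1/2\rceil$, then $\gamma=\sum_j(2\beta_j-1)$.
- For Laplace errors, $\gamma$ is the maximum of $2u+3v$ subject to $2^u3^v\le2m$ and $u+v\le d$. Put $l:=\lfloor\log_2(2m)\rfloor$ and suppose that $d\ge l$. Since $2^3<3^2$, we may take $v\le1$. Thus $\gamma=2l+1$ if $2m\ge3\cdot2^{l-1}$, and $\gamma=2l$ otherwise.

**Remark 3.** The upper bounds carry over to distribution functions. Let $F,F'$ correspond to $\mu,\mu'$, and let $w:=W_1(\mu,\mu')$. An optimal coupling gives $\int_{[0,1]^d}|F-F'|\le d\,w$. It also gives the dimension-free bound $F(x)\le F'(x+\sqrt w\,\mathbf 1)+\sqrt w$ for all $x$, where $\mathbf 1=(1,\dots,1)$, and the same bound with $F$ and $F'$ exchanged.

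## 3. Lower Bound

The least favourable pairs are supported on the even and the odd points of a small rectangular grid.

**Theorem 2.** *Consider model* (1).

(a) *Assume* (N1)-(N3), *and fix $m\ge2$, $d$, $p$ and the noise law. If no $\beta_j$ belongs to $\{3/2,5/2,\dots\}$, then*
$$\liminf_{n\to\infty}\ n^{1/\max\{\gamma,2p\}}\,\mathcal R_p(n,m,d)>0.$$
*For the remaining values of the $\beta_j$, the same holds with $\mathcal R_p$ multiplied by $\sqrt{\log n}$.*

(b) *Under* (N1), *we have $\mathcal R_1(n,m,d)\ge c\,n^{-C/D}$ for all $n,m\ge2$ and $d\ge1$.*

*Proof.* We use Le Cam's two-point method. If $\mathrm H^2(f_{\mu_+},f_{\mu_-})\le1/n$, then the two laws of the sample have Hellinger affinity at least $1/2$. The integral of the minimum of their densities is then at least $1/8$, and so

$$\mathcal R_p\ge W_p(\mu_+,\mu_-)/16. \tag{13}$$

*The two hypotheses*

Let $a\in\Gamma_{2m}\setminus\{0\}$ and $0<h\le1/\max_ja_j$. Let $B=(B_1,\dots,B_d)$ have independent coordinates $B_j\sim\mathrm{Bin}(a_j,1/2)$. Let $\mu_+$ and $\mu_-$ be the conditional laws of $hB$ given that $\sum_jB_j$ is even and odd, respectively.

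Each parity has probability $1/2$ and is carried by at most $\lceil\frac12\prod_j(a_j+1)\rceil\le m$ points. Thus $\mu_\pm\in\mathcal P_{m,d}$. The two supports are at distance $h$, so $W_p(\mu_+,\mu_-)\ge h$. Put

$$U_j(y):=\mathrm E\big[(-1)^{B_j}f_j(y-hB_j)\big],\qquad V_j(y):=\mathrm E f_j(y-hB_j).$$

Then $f_{\mu_+}-f_{\mu_-}=2\prod_jU_j$ and $f_{\mu_+}+f_{\mu_-}=2\prod_jV_j$. With the convention $0/0=0$, it follows that

$$\mathrm H^2(f_{\mu_+},f_{\mu_-})\le\int\frac{(f_{\mu_+}-f_{\mu_-})^2}{f_{\mu_+}+f_{\mu_-}}=2\prod_{j:\,a_j\ge1}\int\frac{U_j^2}{V_j}. \tag{14}$$

*Proof of* (a)

Here the constants in $\lesssim$ may depend on everything except $n$ and $h$, and $h$ is small. Choose $a$ attaining the maximum in (2), and consider a coordinate with $a_j\ge1$.

On $[-2,2]$, condition (N3) gives $V_j\ge1/R$. By Plancherel's identity,

$$\int U_j^2\lesssim\int\min\{1,|ht|\}^{2a_j}(1+|t|)^{-2\beta_j}\,dt\lesssim h^{\min\{2a_j,2\beta_j-1\}},$$

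with an extra factor $\log(1/h)$ if $2a_j=2\beta_j-1$.

For $|y|>2$, put $l:=\min\{a_j,\lceil\beta_j\rceil\}$. The function $U_j$ is a multiple of a finite difference of $f_j$ of order $a_j$, so $|U_j(y)|\lesssim h^l\sup_{[y-1,y]}|f_j^{(l)}|$. By (N3), the values of $f_j$ on $[y-1,y]$ differ by a factor of at most $e^R$. Therefore $U_j(y)^2/V_j(y)\lesssim h^{2l}f_j(y)$, and $2l\ge\min\{2a_j,2\beta_j-1\}$.

Let $v$ be the number of indices with $2a_j=2\beta_j-1$. Then (14) gives $\mathrm H^2\lesssim h^\gamma\log^v(1/h)$. Taking $h$ to be a small multiple of $(n\log^vn)^{-1/\gamma}$ in (13) yields

$$\mathcal R_p\gtrsim(n\log^vn)^{-1/\gamma}.$$

We always have $v\le\gamma/2$, and $v=0$ if no $\beta_j$ is a half-integer.

It remains to prove that $\mathcal R_p\gtrsim n^{-1/(2p)}$. Put the weights $(\frac12+u,\frac12-u)$ or $(\frac12-u,\frac12+u)$ on two fixed vertices of the cube. These measures are at $W_p$-distance $(2u)^{1/p}$. Their squared Hellinger distance is $O(u^2)$, and convolution does not increase it. Now apply (13) with $u$ a small multiple of $n^{-1/2}$.

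*Proof of* (b)

Let $l:=\lfloor D\rfloor$. Take $a_j=1$ for $j\le l$ and $a_j=0$ otherwise, so that $a\in\Gamma_{2m}$. Since $|U_j|\le V_j$, Lemma 1(i) gives $\int U_j^2/V_j\le\|U_j\|_1\le C_4h^\alpha$ for $j\le l$, where $C_4\ge1$. For $h=(2C_4)^{-1/\alpha}n^{-1/(\alpha l)}$, the right side of (14) is at most $1/n$. The claim follows from (13) and $l\ge D/2$. □

Parts (b) of the two theorems have the following immediate consequence.

**Corollary 1.** *Assume* (N1). *For every accuracy $0<\tau\le c$, a sample of size $n\ge\tau^{-CD}\log(2d)$ suffices for $\mathcal R_1\le\tau$, and a sample of size $n\ge\tau^{-cD}$ is necessary. If $m$ and $d$ vary with $n$, with $\log d\le\sqrt n$ and with $R,\beta_-,\beta_+$ fixed, then $\mathcal R_1\to0$ if and only if $\min\{d,\log m\}=o(\log n)$.*

**Remark 4.** Gamma errors of shapes $\beta_j\ge1$ violate (N3) because they are one-sided. For them, Theorem 2(a) holds with $\gamma_{m-1}$ in place of $\gamma_m$. Build the pair $\mu_\pm$ with $m-1$ atoms, shift it by $(\frac12,\dots,\frac12)$, and mix each measure in equal parts with a unit mass at the origin. Then

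$$\mathrm H^2\le\prod_j\int\frac{U_j(y-1/2)^2}{f_j(y)}\,dy.$$

Each integrand vanishes for $y<1/2$, the density $f_j$ is bounded below on $[1/2,3]$, and the tail estimate in the proof applies for $y>3$. The exponent is thus determined for gamma errors whenever $\gamma_{m-1}=\gamma_m$.

## 4. Conclusion

When the errors have independent ordinary smooth coordinates, a mixing distribution with $m$ atoms in the unit cube has effective dimension $\min\{d,\log_2(2m)\}$ for $W_1$-deconvolution in the maximum norm. This holds uniformly in $m$ and $d$, up to constant factors in the exponent and a factor $\log(2d)$ in the sample size. Under (N1)-(N3), which include Laplace errors, the exponent for fixed $m$ and $d$ is determined exactly by the integer program (2).

Three questions remain open:

1. whether the factor $\log n$ in Theorem 1(a) can be removed;
2. what the exponent is for one-sided errors at the values of $m$ where $\gamma_m$ jumps;
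3. whether these rates can be attained by a computationally efficient procedure, since our estimators search over a large finite set.

## References

[1] A. De, M. Saks and S. Tang, "Noisy population recovery in polynomial time," in *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016.

[2] J. Dedecker, A. Fischer and B. Michel, "Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one," *Electron. J. Stat.*, vol. 9, pp. 234-265, 2015.

[3] N. Doss, Y. Wu, P. Yang and H. H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, 2023.

[4] F. Gao and A. van der Vaart, "Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures," *Electron. J. Stat.*, vol. 10, 2016.

[5] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

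[6] A. Kalavasis, P. K. Kothari, S. Li and M. Zampetakis, "Learning mixture models via efficient high-dimensional sparse Fourier transforms," arXiv:2601.05157, 2026.

[7] S. Lovett and J. Zhang, "Improved noisy population recovery, and reverse Bonami-Beckner inequality for sparse functions," in *Proc. 47th ACM Symposium on Theory of Computing*, 2015.

[8] X. Nguyen, "Convergence of latent mixing measures in finite and infinite mixture models," *Ann. Statist.*, vol. 41, 2013.

[9] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, vol. 20, 2007.

[10] J. Rousseau and C. Scricciolo, "Wasserstein convergence in Bayesian and frequentist deconvolution models," *Ann. Statist.*, vol. 52, 2024; arXiv:2309.15300.

[11] T. Sauer, "Prony's method in several variables: symbolic solutions by universal interpolation," *J. Symbolic Comput.*, vol. 84, 2018.

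[12] C. Scricciolo, "Minimax rates of convergence for multivariate distribution function $L^1$-deconvolution with known ordinary smooth errors," in *Proc. 7th International Conference on Statistics: Theory and Applications*, Paper No. 159, 2025.

[13] C. Scricciolo, "Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence," arXiv:2610.11760, 2026.

[14] A. Wigderson and A. Yehudayoff, "Population recovery and partial identification," *Mach. Learn.*, vol. 102, 2016.

[15] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.
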